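\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bv{\mathbf{v}}
\def\bpi{{\boldsymbol\pi}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\CE{\mathcal{C}_{\rm E}}
\def\CI{\mathcal{C}_{\rm I}}
\def\R{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Local Updates Save Communication in ADMM-based\\
Federated Learning: Sharp Penalties and Rates}
\author{Claude}
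\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In ADMM-based federated learning, clients perform $k_0$ primal-dual updates between two communications. The existing nonconvex theory requires a penalty of the order of the local gradient Lipschitz constant $L$. It bounds the smallest squared gradient after $T$ rounds by $O(L/T)$, whatever $k_0$ is. This paper determines the effect of $k_0$ on the exact and inexact algorithms of Zhou and Li, without modifying either. Let $r\le L$ bound the gradient Lipschitz constant of the overall loss and the weak convexity of the local losses. We obtain the rate $O((r+\sqrt{rL/k_0})/T)$ for the exact algorithm and $O((r+L\ln(k_0+1)/k_0)/T)$ for the inexact one. The gain can be proportional to the number of clients. Both rates have matching lower bounds over all choices of a common penalty, the first for $k_0\ge1$ and the second for $k_0\geq3$. For the inexact algorithm we also find the leading constant of the convergence threshold.
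\end{abstract}

\section{Introduction}

Federated learning trains one model on data that stay with many clients, and communication with the server is usually its scarcest resource \cite{mcmahan,kairouz}. The common remedy is to let each client update its parameters several times between two communications. This raises two questions about any such algorithm. Do the additional updates reduce the number of rounds? If so, by how much? We answer both for the two algorithms that Zhou and Li \cite{ZL} built on the alternating direction method of multipliers (ADMM), called {\tt CEADMM} and {\tt ICEADMM}.

\subsection{Related work}

{\bf (a) Saving communication by local updates.} Local gradient steps accelerate communication when the losses are strongly convex \cite{proxskip}. For nonconvex losses, gains are known when the clients have similar Hessians \cite{scaffold,patel,tovmasyan}. The last two works replace $L$ by $L/k_0+\delta$ in the round complexity, where $\delta$ is a uniform bound on the Hessian dissimilarity. On heterogeneous data $\delta$ may be of order $L$. We use a different feature of such data: the overall loss can be much smoother than the local ones. The distinction between local and global regularity is familiar from distributed convex optimization \cite{scaman}.

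{\bf (b) ADMM-based learning.} Let client $i$ have weight $w_i$, gradient Lipschitz constant $r_i$ and penalty $\sigma_i$, and put $\sigma=\sum_i\sigma_i$. Nonconvex consensus ADMM with large penalties was analysed in \cite{hong}. For $k_0=1$ and $\mu$-weakly convex losses, the results of Themelis and Patrinos \cite{TP} give the condition $\sigma>\max\{L,2\mu\}$. The analyses of {\tt FedPD} \cite{fedpd} and {\tt FedDR} \cite{feddr} also use penalties of order $L$. For convex problems, the bounds in \cite{ryu} decrease with the number of primal steps taken before a single dual update.

The closest work is \cite{ZL}. It proves the rate $O(k_0/k)$ after $k$ iterations for {\tt CEADMM} with $\sigma_i>2w_ir_i$, and for {\tt ICEADMM} with $\sigma_i>3\sqrt2w_ir_i$. Its successors {\tt FedADMM} \cite{fedadmm}, {\tt FedGiA} \cite{fedgia} and {\tt MiFedADMM} \cite{mifed} add client selection or inertia, and each requires at least $\sigma_i\ge3w_ir_i$. In these four papers the constant in the rate is at least of order $\sum_iw_ir_i$, and the bound on the number of rounds does not decrease with $k_0$. The experiments in \cite{ZL} do show fewer rounds for larger $k_0$. However, they use penalties that decrease with $k_0$ and lie below the range covered by the theory.

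\subsection{Our contributions}

We keep the algorithms of \cite{ZL} and add no assumption. Our bounds involve two further constants that always exist, namely the gradient Lipschitz constant $r$ of the overall loss and the weak convexity modulus $\mu$ of the local losses. Table \ref{tab} summarizes the case $\mu\le r$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Order of the constant $\mathcal C$ in the rate $\mathcal C\,k_0(f(\bx^0)-f^*)/k$, for $\mu\le r\le L$ and $k_0\ge3$.}\label{tab}
\begin{tabular}{lccc}\hline
 & Bound in \cite{ZL} & New upper bound & New lower bound\\\hline
{\tt CEADMM} & $L$ & $r+\sqrt{rL/k_0}$ & $r+\sqrt{rL/k_0}$\\
{\tt ICEADMM} & $L$ & $r+L\ln k_0/k_0$ & $r+L\ln k_0/k_0$\\\hline
\end{tabular}
\end{table}

I) {\tt CEADMM} converges under an explicit condition that contains those of \cite{ZL,TP} and weakens as $k_0$ grows (Theorems \ref{thm:E-conv} and \ref{thm:E-rate}). The total penalty and the constant in the rate can be of order $r+\mu+\sqrt{(r+\mu)L/k_0}$.

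II) For {\tt ICEADMM}, the same two quantities can be of order $r+\mu+L\ln(k_0+1)/k_0$ (Theorems \ref{thm:I-conv} and \ref{thm:I-rate}, Corollary \ref{cor:I}). As long as $k_0\le L/(r+\mu)$, the rate $O(Lk_0/k)$ thus becomes $O(L\ln(k_0+1)/k)$. Even with no information on $r$ and $\mu$, the factor $3\sqrt2$ in the penalty condition drops to $3$.

III) Neither rate in Table \ref{tab} can be improved by tuning the total penalty (Theorems \ref{thm:E-low} and \ref{thm:I-low}). Smaller penalties cause divergence on quadratic problems, and larger ones cause proportionally slower progress. In particular, the logarithm is necessary. For large $k_0$ and small $r/L$, the convergence threshold of {\tt ICEADMM} is $(1+o(1))L\ln k_0/k_0$.

These are sharp results about two algorithms, and they are not new minimax rates over all federated methods. Gradient descent on the overall loss has a constant of order $r$. Our theorems show how many local updates each ADMM scheme needs to reach that level, and that neither can do better in the worst case.

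Several tools in the proofs are borrowed. The local loop of {\tt CEADMM} is a method of multipliers, and our measure of its error is suggested by the dual proximal point interpretation in \cite{rockafellar}. Two-sided curvature inequalities are used as in \cite{TP}, and descent of the augmented Lagrangian as in \cite{hong,ZL}. The client and server estimates are joined by a small-gain argument, as used in distributed optimization in \cite{nedic}. The main new step is to show that one aggregation increases the local error by an amount governed by $r+\mu$ instead of $L$.

\subsection{Organization and notation}

Section \ref{sec:pre} introduces the problem. Sections \ref{sec:E} and \ref{sec:I} treat the exact and the inexact algorithm, and Section \ref{sec:con} concludes. All proofs are in the appendix.

We write $[m]:=\{1,\ldots,m\}$ and $\|\bx\|_H^2:=\ip{H\bx}{\bx}$. A function is $r$-smooth if its gradient is $r$-Lipschitz continuous. It is $\mu$-weakly convex if adding $\frac\mu2\|\cdot\|^2$ makes it convex. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

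\section{Federated Learning and ADMM}\label{sec:pre}

There are $m$ clients with losses $f_i:\R^n\to\R$ and positive weights $w_i$ that sum to one. The goal is to minimize $f:=\sum_iw_if_i$ or, with $X:=(\bx_1,\ldots,\bx_m)$, to solve
\begin{equation}\label{prob}
\min_{\by,X}~F(X):=\sum_{i=1}^mw_if_i(\bx_i)\quad{\rm s.t.}\quad\bx_i=\by,~~i\in[m].
\end{equation}
The following assumption is in force throughout.

\begin{assumption}
Each $f_i$ is $r_i$-smooth with $r_i>0$, and $f^*:=\inf f>-\infty$.
\end{assumption}

Put $\bar r:=\sum_iw_ir_i$. We fix $\mu_i\in(0,r_i]$ and $r\in(0,\bar r]$ such that $f_i$ is $\mu_i$-weakly convex and $f$ is $r$-smooth, and put $\bar\mu:=\sum_iw_i\mu_i$. The choice $\mu_i=r_i$, $r=\bar r$ is always valid, but far smaller values may be available.

\begin{example}[Clients with different features]\label{ex}
Let $n=m\ge2$, $w_i=1/m$ and $f_i(\bx)=\frac12(x_i-b_i)^2+\psi(\bx)$. Here $x_i$ is the $i$th entry of $\bx$, and $\psi\geq0$ is a $\frac1m$-smooth, possibly nonconvex regularizer. Every valid $r_i$ is at least $1-\frac1m$, while we may take $r_i=1+\frac1m$, $\mu_i=\frac1m$ and $r=\frac2m$.
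\end{example}

\subsection{ADMM with local updates}

Given penalties $\sigma_i>0$ and multipliers $\Pi:=(\bpi_1,\ldots,\bpi_m)$, the augmented Lagrangian is
\[
\cL(\by,X,\Pi):=F(X)+\sum_{i=1}^m\Big(\ip{\bpi_i}{\bx_i-\by}+\frac{\sigma_i}2\|\bx_i-\by\|^2\Big).
\]
Let $\sigma:=\sum_i\sigma_i$ and fix an integer $k_0\ge1$. Iteration $k=0,1,\ldots$ of either algorithm begins with
\begin{equation}\label{server}
\by^{k+1}=\begin{cases}\frac1\sigma\sum_{i=1}^m(\sigma_i\bx_i^k+\bpi_i^k),&k\in\{0,k_0,2k_0,\ldots\},\\ \by^k,&\text{otherwise}.\end{cases}
\end{equation}
Only the first case requires communication. Each client then computes $\bx_i^{k+1}$ by \eqref{exact} or \eqref{inexact} below, and sets
\begin{equation}\label{dual}
\bpi_i^{k+1}=\bpi_i^k+\sigma_i(\bx_i^{k+1}-\by^{k+1}).
\end{equation}
We write $\cL^k:=\cL(\by^k,X^k,\Pi^k)$. The local constants enter our results through
\begin{equation}\label{Lmu}
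L:=\max_{i\in[m]}\frac{\sigma w_ir_i}{\sigma_i},\qquad\mu:=\max_{i\in[m]}\frac{\sigma w_i\mu_i}{\sigma_i}.
\end{equation}
These depend only on the shares $\sigma_i/\sigma$, and they satisfy $\mu\le L$ and $r\le\bar r\le L$. The shares
\[
\frac{\sigma_i}{\sigma}=\frac12\Big(\frac{w_ir_i}{\bar r}+\frac{w_i\mu_i}{\bar\mu}\Big)
\]
give $L\le2\bar r$ and $\mu\le2\bar\mu$. Thus, up to a factor of two, $L$ and $\mu$ can be read as averages over the clients.

\subsection{Stationary points and worst-case rates}

A point $(\by,X,\Pi)$ is stationary for \eqref{prob} if $\bx_i=\by$ and $\bpi_i=-w_i\nabla f_i(\by)$ for all $i$, and $\sum_i\bpi_i=0$. In that case $\nabla f(\by)=0$. We use the stationarity measure of \cite{ZL},
\[
R^k:=\max\Big\{\|\nabla f(\by^k)\|^2,\ \Big\|\sum_{i=1}^mw_i\nabla f_i(\bx_i^k)\Big\|^2\Big\}.
\]
Convergence will be proved from any initial point, with $\by^0$ arbitrary. Explicit constants are given for a \emph{consistent start}, which means
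\[
\bx_i^0=\by^0=\bx^0,\qquad\bpi_i^0=-w_i\nabla f_i(\bx^0),\qquad i\in[m].
\]
For such a start we put $\Delta:=f(\bx^0)-f^*=\cL^0-f^*$.

\begin{definition}\label{def:class}
For $0<r\le L$, let $\cP(r,L)$ be the class of problems, with any $m$ and $n$ and with $w_i=1/m$, in which every $f_i$ is $L$-smooth and $r$-weakly convex, and $f$ is $r$-smooth and bounded below. Run an algorithm with $\sigma_i=\sigma/m$. Its \emph{worst-case constant} is the least $\mathcal C\in[0,\infty]$ such that
\[
\min_{0\le j\le k}\|\nabla f(\by^j)\|^2\le\mathcal C\,\frac{k_0\Delta}{k}
\]
for all problems in $\cP(r,L)$, all consistent starts and all $k\ge1$. We denote it by $\CE(\sigma)$ for {\tt CEADMM} and by $\CI(\sigma)$ for {\tt ICEADMM}.
\end{definition}

On this class we take $r_i=L$ and $\mu_i=r$, so that \eqref{Lmu} returns the same $L$ and $\mu=r$.

\section{Communication-Efficient ADMM}\label{sec:E}

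\subsection{Algorithmic framework}

{\tt CEADMM} consists of \eqref{server}, the exact local update
\begin{equation}\label{exact}
\bx_i^{k+1}={\rm argmin}_{\bx_i}~w_if_i(\bx_i)+\ip{\bpi_i^k}{\bx_i-\by^{k+1}}+\frac{\sigma_i}2\|\bx_i-\by^{k+1}\|^2,
\end{equation}
and \eqref{dual}. We take $\sigma>2\mu$, which makes \eqref{exact} strongly convex, and define
\[
\lambda:=r+2\mu,\qquad\gamma:=\Big(\frac{L+2\mu}{L+\sigma}\Big)^{k_0},\qquad\eta:=\frac\lambda\sigma\cdot\frac{1+\gamma}{1-\gamma},\qquad\chi:=\frac{\max\{L-\sigma,0\}}{L+2\mu}.
\]
Our condition on the penalties is
\begin{equation}\label{condE}
\sigma>2\mu\qquad\text{and}\qquad\chi\eta<1.
\end{equation}
It holds for every $k_0$ if $\sigma>2\mu$ and $\sigma\ge L$. This covers the requirement $\sigma_i>2w_ir_i$ of \cite{ZL}, which reads $\sigma>2L$. Since $\eta$ decreases with $k_0$, further local updates admit smaller penalties.

\subsection{Global convergence}

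\begin{theorem}\label{thm:E-conv}
Run {\tt CEADMM} from any initial point, with penalties satisfying \eqref{condE}.
\begin{itemize}
\item[i)] The quantities $R^k$, $\by^{k+1}-\by^k$, $\bx_i^k-\by^k$ and $\bpi_i^k+w_i\nabla f_i(\bx_i^k)$ tend to zero.
\item[ii)] The sequences $\{\cL^k\}$ and $\{f(\by^k)\}$ have a common finite limit. If every $f_i$ is bounded below, then $\{F(X^k)\}$ has the same limit.
\item[iii)] Every accumulation point of $\{(\by^k,X^k,\Pi^k)\}$ is stationary for \eqref{prob}. This sequence is bounded if $f$ is coercive. It converges if $\{\by^k\}$ accumulates at an isolated stationary point of $f$.
\end{itemize}
\end{theorem}

\subsection{Complexity analysis}

The next theorem bounds the stationarity measure summed over all communication rounds.

\begin{theorem}\label{thm:E-rate}
Under \eqref{condE}, {\tt CEADMM} satisfies $\sum_{t\geq0}R^{tk_0}<\infty$. From a consistent start, $f(\by^k)\le f(\bx^0)$ for all $k$, and
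\begin{equation}\label{rate}
\sum_{t=0}^\infty R^{tk_0}\le C\sigma\Delta,\qquad\text{hence}\qquad\min_{0\le j\le k}R^j\le\frac{C\sigma k_0\Delta}{k}\quad\text{for all }k\ge1,
\end{equation}
where
\[
C=\frac2{1-\chi\eta}\Big(1+\frac\eta2+\sqrt{\frac{2\sigma\eta}{\sigma-2\mu}}\Big)^2.
\]
\end{theorem}

\begin{corollary}\label{cor:E}
If $\sigma\ge4\lambda+4\sqrt{\lambda L/k_0}$, then \eqref{condE} holds and $C\le18$. With the smallest such $\sigma$ and a consistent start,
\[
\min_{0\le j\le k}R^j\le\frac{72\,\big(\lambda k_0+\sqrt{\lambda Lk_0}\,\big)\Delta}{k}.
\]
\end{corollary}

The constant that multiplies $k_0\Delta/k$ in \cite[Theorem 3.3]{ZL} is at least $8m\max_i\sigma_i>16\bar r$. With the shares given after \eqref{Lmu}, ours is always $O(\bar r)$. In Example \ref{ex} it is $O(1/m+1/\sqrt{mk_0})$, which for $k_0=m$ is smaller by a factor of order $m$.

We now show that this dependence on $k_0$ is a property of the algorithm itself.

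\begin{theorem}\label{thm:E-low}
Let $0<r\le L$, $k_0\ge1$ and $\sigma>0$.
\begin{itemize}
\item[i)] $\CE(\sigma)\ge\sigma$.
\item[ii)] Suppose that $\sigma\le\min\{L/(12k_0),\,\frac12\sqrt{rL/k_0}\}$, or that $k_0\ge3$ and $\sigma\le r/5$. Then $\cP(r,L)$ contains a quadratic problem with strongly convex $f$ on which, from a consistent start,
\begin{equation}\label{div}
\nabla f(\by^k)\ne0\quad\text{for all }k,\qquad\|\nabla f(\by^k)\|\to\infty.
\end{equation}
In particular, $\CE(\sigma)=\infty$.
\item[iii)] $\inf_{\sigma>0}\CE(\sigma)\asymp r+\sqrt{rL/k_0}$.
\end{itemize}
\end{theorem}

\section{Inexact CEADMM}\label{sec:I}

\subsection{Inexact updates}

{\tt ICEADMM} replaces \eqref{exact} by
\begin{equation}\label{inexact}
\bx_i^{k+1}=\bx_i^k-(w_iH_i+\sigma_iI)^{-1}\big[\sigma_i(\bx_i^k-\by^{k+1})+w_i\nabla f_i(\bx_i^k)+\bpi_i^k\big].
\end{equation}
As in \cite{ZL}, $H_i$ is any symmetric matrix with $0\preceq H_i\preceq r_iI$ and
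\begin{equation}\label{major}
f_i(\bx)\le f_i(\bz)+\ip{\nabla f_i(\bz)}{\bx-\bz}+\tfrac12\|\bx-\bz\|^2_{H_i}\qquad\text{for all }\bx,\bz,
\end{equation}
for instance $H_i=r_iI$. These matrices count as part of the problem in Definition \ref{def:class}. With $\nu:=(L+2\mu)/(L+\sigma-\mu)$, we require one of two conditions:
\begin{align}
&\sigma>2L+\mu,\label{condA}\\
\text{or}\qquad&\sigma\ge r+3\mu\quad\text{and}\quad12\sqrt{L/\sigma}\;\nu^{(k_0-1)/2}\le1-\nu^{k_0/2}.\label{condB}
\end{align}
The first holds whenever $\sigma_i>3w_ir_i$ for all $i$. The second allows $\sigma$ to be far below $L$ when $k_0$ is large.

\subsection{Global convergence}

\begin{theorem}\label{thm:I-conv}
Run {\tt ICEADMM} from any initial point, with penalties satisfying \eqref{condA} or \eqref{condB}. Then all conclusions of Theorem \ref{thm:E-conv} hold.
\end{theorem}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:I-rate}
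Under \eqref{condA} or \eqref{condB}, {\tt ICEADMM} satisfies $\sum_{t\ge0}R^{tk_0}<\infty$. From a consistent start, $f(\by^k)\le f(\bx^0)$ for all $k$, and \eqref{rate} holds with
\[
C=2+\frac{8\tau^2}{1-\tau}\quad\text{under \eqref{condA}},\qquad C=9\quad\text{under \eqref{condB}},
\]
where $\tau:=(2L+\mu)/\sigma$.
\end{theorem}

\begin{corollary}\label{cor:I}
The conclusions of Theorems \ref{thm:I-conv} and \ref{thm:I-rate} hold with $C=9$ in each of the following cases.
\begin{itemize}
\item[i)] $\sigma\ge r+6\mu+24L\ln(k_0+1)/k_0$. With the smallest such $\sigma$ and a consistent start,
\[
\min_{0\le j\le k}R^j\le\frac{9\,\big((r+6\mu)k_0+24L\ln(k_0+1)\big)\Delta}{k}.
\]
\item[ii)] $c>1$, $k_0$ exceeds a number depending only on $c$, and
\[
\sigma\ge\max\Big\{\frac{cL\ln k_0}{k_0},\ \frac{6c}{c-1}(r+\mu)\Big\}.
\]
\end{itemize}
\end{corollary}

\begin{theorem}\label{thm:I-low}
Let $0<r\le L$, $k_0\ge3$ and $\sigma>0$.
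\begin{itemize}
\item[i)] $\CI(\sigma)\ge\sigma/3$.
\item[ii)] Let $c\in(0,1)$, let $k_0$ exceed a number depending only on $c$, and let $\sigma\le cL\ln k_0/k_0$. Then $\cP(r,L)$ contains a problem with convex quadratic losses and strongly convex $f$ on which \eqref{div} occurs from a consistent start. In this problem $H_i=\theta I$, where $\theta$ is the least Lipschitz constant of $\nabla f_i$. For a sufficiently small absolute constant $c$, the statement holds for all $k_0\ge3$.
\item[iii)] $\inf_{\sigma>0}\CI(\sigma)\asymp r+L\ln k_0/k_0$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $k_0\to\infty$ with $r=o(L\ln k_0/k_0)$. By Corollary \ref{cor:I} ii) and Theorem \ref{thm:I-low} ii), {\tt ICEADMM} passes from divergence on some problem in $\cP(r,L)$ to convergence on all of them at
\[
\sigma=(1+o(1))\,L\ln k_0/k_0.
\]
The divergent problem, including $\theta\le L$, is chosen after $\sigma$. A smaller penalty may still work on a particular problem.
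\end{remark}

\section{Conclusion}\label{sec:con}

Local updates help {\tt CEADMM} and {\tt ICEADMM} because they make smaller penalties stable, and the number of rounds is proportional to the penalty. On $\cP(r,L)$, the best constant, of order $r$, is reached once $k_0$ is of order $L/r$ for the exact algorithm, and once $k_0/\ln k_0$ is of order $L/r$ for the inexact one. Two questions remain open. Our lower bounds use equal penalties on problems that are symmetric in the clients, and we have not treated unequal ones. Also, the square-root lower bound for {\tt CEADMM} relies on nonconvex local losses, so we do not know whether Corollary \ref{cor:E} is sharp when $\mu\ll r$.

\section{Appendix}

Dividing all $f_i$, $H_i$, $\bpi_i^0$ and $\sigma_i$ by $\sigma$ leaves $\bx_i^k$ and $\by^k$ unchanged. It divides $L,\mu,r,\Delta$ and the worst-case constants by $\sigma$, and it divides $R^k$ by $\sigma^2$. \emph{We therefore assume $\sigma=1$}, except where $\sigma$ is written explicitly.

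Equip $(\R^n)^m$ with the inner product $\ip X{X'}:=\sum_i\sigma_i\ip{\bx_i}{\bx_i'}$, and identify $\by\in\R^n$ with $(\by,\ldots,\by)$. This identification preserves norms, and $PX:=\sum_i\sigma_i\bx_i$ is the orthogonal projection onto such vectors. Define blockwise
\[
G(X)_i:=\frac{w_i}{\sigma_i}\nabla f_i(\bx_i),\qquad U_i:=\frac{\bpi_i}{\sigma_i},\qquad(HX)_i:=\frac{w_i}{\sigma_i}H_i\bx_i,\qquad M:=H+\mu I.
\]
Then $G$ is the gradient of $F$ for this inner product, $F$ is $L$-smooth and $\mu$-weakly convex, and $0\preceq H\preceq LI$. Moreover, $PG(X)=\sum_iw_i\nabla f_i(\bx_i)$ and $PG(\by)=\nabla f(\by)$. We set
\[
D(X',X):=F(X')-F(X)-\ip{G(X)}{X'-X},\qquad Z:=X-\by,\qquad A:=U+G(X),
\]
so that
\begin{equation}\label{Lag}
\cL=F(X)+\ip UZ+\tfrac12\|Z\|^2=f(\by)-D(\by,X)+\ip AZ+\tfrac12\|Z\|^2.
\end{equation}

A \emph{local step} maps $(X,U)$ to $(X^+,U^+)$ with $\by$ fixed. With $S:=X^+-X=Z^+-Z$, it satisfies
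\begin{equation}\label{step}
U^+=U+Z^+,\qquad U^+=\begin{cases}-G(X^+)&\text{for {\tt CEADMM}},\\-G(X)-HS&\text{for {\tt ICEADMM}}.\end{cases}
\end{equation}
A subscript $t$ denotes the value at iteration $tk_0$, and $\bv_t:=\by_{t+1}-\by_t$. Round $t+1$ consists of an \emph{aggregation}, which replaces $\by_t$ by $\by_{t+1}$, followed by $k_0$ local steps. The aggregation minimizes $\cL$, a quadratic in $\by$ with Hessian $I$. Hence
\begin{equation}\label{agg}
\bv_t=P(Z_t+U_t),\qquad\cL(\by_{t+1},X_t,\Pi_t)=\cL_t-\tfrac12\|\bv_t\|^2.
\end{equation}
We put $V_T:=\sum_{t=0}^{T-1}\|\bv_t\|^2$. For $\alpha,\beta>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|X\|^2/\alpha+\|X'\|^2/\beta\ge\|X\pm X'\|^2/(\alpha+\beta).
\end{equation}

The first lemma is standard; see \cite[Theorem 2.1.5]{nesterov} and \cite[Theorem 2.2]{TP}.

\begin{lemma}
For any $X,X'$, let $S=X'-X$ and $Q=G(X')-G(X)$. Then
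\begin{gather}
-\frac\mu2\|S\|^2+\frac{\|Q+\mu S\|^2}{2(L+\mu)}\le D(X',X)\le\frac L2\|S\|^2-\frac{\|LS-Q\|^2}{2(L+\mu)},\label{two}\\
\ip{LS-Q}{Q+\mu S}\ge0,\label{sector}\\
\tfrac12\|HS-Q\|^2_{M^{-1}}\le\tfrac12\|S\|_H^2-D(X',X)\le\tfrac12\|S\|_M^2.\label{Hineq}
\end{gather}
\end{lemma}

\begin{proof}
Let $B\succ0$, and let $\phi$ have a Bregman divergence with $0\le D_\phi(X',X)\le\frac12\|X'-X\|_B^2$ for all $X,X'$. Put $J=\nabla\phi(X')-\nabla\phi(X)$. Then
\[
0\le D_\phi(X'-B^{-1}J,X)\le D_\phi(X',X)-\tfrac12\|J\|_{B^{-1}}^2.
\]
For \eqref{two}, apply this with $B=(L+\mu)I$ to $F+\frac\mu2\|\cdot\|^2$ and to $\frac L2\|\cdot\|^2-F$. Comparing the two ends of \eqref{two} gives \eqref{sector}. For \eqref{Hineq}, take $B=M$ and $\phi=\frac12\|\cdot\|_H^2-F$, and use \eqref{major}.
\end{proof}

The next lemma is where the smoothness of the overall loss replaces that of the local losses.

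\begin{lemma}\label{lem:server}
Fix $X$ and $c\ge\mu$, and let $E_c(\by,X):=D(\by,X)+\frac c2\|X-\by\|^2$. Then $E_c\ge0$, and for all $\by,\bv\in\R^n$,
\begin{gather}
\|\nabla f(\by)-PG(X)-cP(X-\by)\|^2\le2(r+c)E_c(\by,X),\label{selfbound}\\
\sqrt{E_c(\by+\bv,X)}\le\sqrt{E_c(\by,X)}+\sqrt{(r+c)/2}\,\|\bv\|.\label{move}
\end{gather}
\end{lemma}

\begin{proof}
The function $\phi=E_c(\cdot,X)$ on $\R^n$ is nonnegative by \eqref{two}. It differs from $f+\frac c2\|\cdot\|^2$ by an affine function, so
\[
0\le\phi(\by+\bv)\le\phi(\by)+\ip{\nabla\phi(\by)}\bv+\tfrac{r+c}2\|\bv\|^2.
\]
Minimizing the right side over $\bv$ gives $\|\nabla\phi(\by)\|^2\le2(r+c)\phi(\by)$, which is \eqref{selfbound}. Inserting this bound into the same display gives \eqref{move}.
\end{proof}

\begin{lemma}\label{lem:close}
For either algorithm, suppose that $Z^k\to0$, $A^k\to0$ and $\bv_t\to0$, and that $\{\cL_t\}$ or $\{f(\by_t)\}$ converges. Then statements i)--iii) of Theorem \ref{thm:E-conv} hold.
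\end{lemma}

\begin{proof}
By \eqref{agg} and the Lipschitz continuity of $G$,
\begin{equation}\label{PG}
PG(X_t)=P(A_t+Z_t)-\bv_t,\qquad\|\nabla f(\by^k)-PG(X^k)\|\le L\|Z^k\|.
\end{equation}
Thus $\nabla f(\by_t)\to0$. Since $\by^k=\by_{\lceil k/k_0\rceil}$, statement i) follows.

We have $|D(\by^k,X^k)|\le\frac L2\|Z^k\|^2$, so \eqref{Lag} gives $\cL^k-f(\by^k)\to0$. Hence both sequences converge to one limit. If every $f_i$ is bounded below, then each $\{f_i(\by^k)\}$ is bounded. So is $\{G(\by^k)\}$, because $\|\nabla f_i\|^2\le2r_i(f_i-\inf f_i)$. Therefore $F(X^k)-f(\by^k)=\ip{G(\by^k)}{Z^k}+D(X^k,\by^k)\to0$, which proves ii).

By i), accumulation points are stationary, and the full sequence is bounded or convergent whenever $\{\by^k\}$ is. Coercivity and ii) make $\{\by^k\}$ bounded. Finally, a sequence in $\R^n$ with vanishing increments and an isolated accumulation point converges to that point \cite[Lemma 4.10]{more}.
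\end{proof}

\subsection{Proofs of the results in Section \ref{sec:E}}

By \eqref{step}, $A=0$ after the first local step. Discarding the first round if necessary, we assume $A^0=0$; a consistent start already has this property. Put
\[
E:=E_{2\mu}(\by,X)=D(\by,X)+\mu\|Z\|^2,\qquad N:=\tfrac L2\|Z\|^2-D(\by,X)\ge0.
\]

\begin{lemma}\label{lem:localE}
Let $2\mu<1$ and $A=0$. A local step of {\tt CEADMM} satisfies
\begin{gather}
E-E^+\ge(1-2\mu)\|Z^+\|^2,\qquad\sqrt{E^+}\le\frac{L+2\mu}{L+1}\sqrt E,\label{contrE}\\
f(\by)\le\cL^++\chi E^+\le\cL+\chi E.\label{monoE}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{step}, $G(X^+)-G(X)=-Z^+$. The definition of $D$ then gives
\begin{equation}\label{three}
D(\by,X)-D(\by,X^+)=D(X^+,X)+\|Z^+\|^2.
\end{equation}
Let $Y=Z+Z^+$. The lower bound in \eqref{two}, the identity $\|S\|^2=2\|Z\|^2+2\|Z^+\|^2-\|Y\|^2$, and \eqref{CS} yield
\begin{align*}
E-E^+&\ge(1-2\mu)\|Z^+\|^2+\frac\mu2\|Y\|^2+\frac{\|(1-2\mu)Z^++\mu Y\|^2}{2(L+\mu)}\\
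&\ge\Big(1-2\mu+\frac{(1-2\mu)^2}{2(L+2\mu)}\Big)\|Z^+\|^2.
\end{align*}
Since $E^+\le\frac{L+2\mu}2\|Z^+\|^2$, we get $E\ge\big(1+\frac{1-2\mu}{L+2\mu}\big)^2E^+$. This proves \eqref{contrE}.

Now let $J=LS+Z^+$. Inequality \eqref{sector} reads $\ip J{\mu S-Z^+}\ge0$. Substituting $S=(J-Z^+)/L$ gives $\ip J{Z^+}\le\mu\|J\|^2/(L+\mu)$. By \eqref{three} and the upper bound in \eqref{two},
\begin{align*}
N^+-N&\le\frac L2\big(\|Z^+\|^2-\|Z\|^2+\|S\|^2\big)+\|Z^+\|^2-\frac{\|J\|^2}{2(L+\mu)}\\
&=\ip J{Z^+}-\frac{\|J\|^2}{2(L+\mu)}\le0.
\end{align*}
The number $\chi_0:=(L-1)/(L+2\mu)$ satisfies $\chi_0\le\chi<1$ and $\frac12+\chi_0\mu=(1-\chi_0)\frac L2$. Hence \eqref{Lag} can be written as
\[
\cL+\chi E=f(\by)+(1-\chi_0)N+(\chi-\chi_0)E.
\]
Both $N$ and $E$ are nonnegative and do not increase, so \eqref{monoE} follows.
\end{proof}

For the errors at the beginning and at the end of round $t$, write
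\[
a_t^2:=E_{2\mu}(\by_t,X_{t-1}),\qquad b_t^2:=E_{2\mu}(\by_t,X_t),\qquad d_t:=a_t^2-b_t^2,
\]
with $a_t,b_t\geq0$. The formula for $b_t$ also applies at $t=0$. By \eqref{contrE}, for $t\ge1$,
\begin{equation}\label{roundE}
b_t\le\gamma a_t,\qquad(1-2\mu)\|Z^k\|^2\le d_t\quad\text{for }(t-1)k_0<k\le tk_0.
\end{equation}

\begin{lemma}
Let $2\mu<1$ and $\kappa:=1+1/\gamma$. For every $T\ge1$,
\begin{gather}
b_T^2+\sum_{t=1}^Td_t\le\kappa b_0^2+\frac\eta2V_T,\label{sumd}\\
f(\by_T)+\frac{1-\chi\eta}2V_T\le\cL_0+\chi\kappa b_0^2.\label{sumv}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{move}, $a_{t+1}\le b_t+\sqrt{\lambda/2}\,\|\bv_t\|$. Hence, by \eqref{CS},
\[
a_{t+1}^2\le\frac{b_t^2}\gamma+\frac{\lambda\|\bv_t\|^2}{2(1-\gamma)}.
\]
Multiplying by $1+\gamma$ and using \eqref{roundE}, we obtain
\[
d_{t+1}+\kappa b_{t+1}^2=a_{t+1}^2+\frac{b_{t+1}^2}\gamma\le(1+\gamma)a_{t+1}^2\le\kappa b_t^2+\frac\eta2\|\bv_t\|^2.
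\]
Summation gives \eqref{sumd}, as $\kappa\ge1$. Next, \eqref{agg} and \eqref{monoE} give
\begin{equation}\label{Lround}
\cL_{t+1}\le\cL_t-\tfrac12\|\bv_t\|^2+\chi d_{t+1},\qquad f(\by_T)\le\cL_T+\chi b_T^2.
\end{equation}
Sum the first inequality over $t<T$, add the second, and insert \eqref{sumd}. This yields \eqref{sumv}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:E-conv}}

Since $\chi\eta<1$ and $f\ge f^*$, inequality \eqref{sumv} gives $V_\infty<\infty$. By \eqref{sumd}, $\sum_td_t<\infty$ and $\{b_t\}$ is bounded. Thus $Z^k\to0$ by \eqref{roundE}. By \eqref{Lround}, $\{\cL_t\}$ is bounded below and its increases are summable, so it converges. Lemma \ref{lem:close} completes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:E-rate}}

We have $PG(X_t)=PZ_t-\bv_t$ by \eqref{PG}. Together with \eqref{selfbound} for $c=2\mu<1$, this gives
\[
\sqrt{R_t}\le\|\bv_t\|+\sqrt{2\lambda}\,b_t+2\|Z_t\|.
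\]
For $t\ge1$, \eqref{roundE} implies
\[
2\lambda b_t^2\le\frac{2\lambda\gamma^2}{1-\gamma^2}d_t=\frac{2\eta\gamma^2}{(1+\gamma)^2}d_t\le\frac\eta2d_t,\qquad\|Z_t\|^2\le\frac{d_t}{1-2\mu}.
\]
Hence $\sum_tR_t<\infty$.

For a consistent start, $b_0=0$, $Z_0=0$ and $\cL_0=f(\bx^0)$. Then \eqref{sumv} gives $f(\by_T)\le f(\bx^0)$ and $V_\infty\le2\Delta/(1-\chi\eta)$, while \eqref{sumd} gives $\sum_td_t\le\eta V_\infty/2$. The triangle inequality in $\ell^2$ yields
\[
\Big(\sum_{t\ge0}R_t\Big)^{1/2}\le\Big(1+\frac\eta2+\sqrt{\frac{2\eta}{1-2\mu}}\Big)\sqrt{V_\infty}.
\]
This is the first bound in \eqref{rate}. The second follows because $\{0,\ldots,k\}$ contains more than $k/k_0$ multiples of $k_0$. \qed

\subsubsection{Proof of Corollary \ref{cor:E}}

The hypothesis reads $\lambda+\sqrt{\lambda L/k_0}\le\frac14$. In particular, $2\mu\le\lambda\le\frac14$. Bernoulli's inequality gives $1/\gamma\ge1+k_0(1-2\mu)/(L+2\mu)$. Therefore
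\[
\eta=\lambda+\frac{2\lambda\gamma}{1-\gamma}\le\lambda+\frac{2\lambda(L+2\mu)}{k_0(1-2\mu)}\le\lambda+\frac83\Big(\frac{\lambda L}{k_0}+\lambda^2\Big)\le\frac14+\frac16=\frac5{12}.
\]
As $\chi<1$, condition \eqref{condE} holds, and $C\le\frac{24}7\big(\frac{29}{24}+\frac{\sqrt{10}}3\big)^2<18$. \qed

\subsubsection{Proof of Theorem \ref{thm:E-low}}

Here $w_i=\sigma_i=1/m$, so $G(X)_i=\nabla f_i(\bx_i)$.

i) Let $m=n=1$, $\theta=\min\{r,\frac1{16}\}$, and
\begin{equation}\label{huber}
f(x)=\begin{cases}\theta x^2/2,&|x|\le1/\theta,\\|x|-1/(2\theta),&|x|>1/\theta.\end{cases}
\end{equation}
From $x^0=1/\theta+T$, the iterates satisfy $x_t=y_t=x^0-t$ and $f'(y_t)=1$ for $t\le T$. Taking $k=Tk_0$ gives $\CE(1)\ge T/(T+1/(2\theta))$. Now let $T\to\infty$.

ii) Suppose first that $k_0\ge3$ and $r\ge5$. Take $m=n=1$, $f(x)=\frac52x^2$ and $x^0=1$. Then $y_{t+1}=-4x_t$, and a local step multiplies $x-y$ by $\frac56$. Hence $x_{t+1}=(5(\frac56)^{k_0}-4)x_t$. The factor is less than $-1$, which proves \eqref{div}.

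In the other case, $L\ge12k_0$ and $rL\ge4k_0$. Thus $\rho:=\min\{r,\frac13\}$ satisfies $\rho L\ge4k_0$. For a small $s>0$, let
\[
n=m=1+\lceil3k_0/\rho^2\rceil,\qquad h_1=(m-1)\rho+ms,\qquad h_2=-\rho,
\]
\[
f_i(\bx)=\frac{h_1}2x_i^2+\frac{h_2}2\sum_{j\ne i}x_j^2.
\]
Then $f=\frac s2\|\cdot\|^2$ and $3k_0/\rho\le(m-1)\rho<4k_0/\rho\le L$. So the problem lies in $\cP(r,L)$ for small $s$.

Start at $\bx^0=(1,\ldots,1)$. By symmetry, all entries of $\by^k$ equal one number $y$. Likewise, $\bx_i^k$ has an entry $\xi_1$ in position $i$ and entries $\xi_2$ elsewhere, with $\xi_1,\xi_2$ independent of $i$. An aggregation sets
\[
y=c_1\xi_1+c_2\xi_2,\qquad c_1=\frac{1-h_1}m,\qquad c_2=\frac{(m-1)(1+\rho)}m,\qquad c_1+c_2=1-s.
\]
A local step multiplies $\xi_j-y$ by $h_j/(1+h_j)$. With $p_j:=1-(h_j/(1+h_j))^{k_0}$, one round therefore multiplies $(\xi_1,\xi_2)^\top$ by $I+J$, where
\[
J=\begin{pmatrix}p_1(c_1-1)&p_1c_2\\p_2c_1&p_2(c_2-1)\end{pmatrix},\qquad\det J=p_1p_2s.
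\]
We have $0<p_1\le k_0/(1+h_1)$ and $p_2\ge\frac12$. At $s=0$, it follows that
\[
m\,{\rm tr}\,J=p_2(h_1-1)-p_1h_1\frac{1+\rho}\rho>\frac12\Big(\frac{3k_0}\rho-1\Big)-\frac{4k_0}{3\rho}=\frac{k_0}{6\rho}-\frac12\ge0.
\]
As $s\downarrow0$, the trace has a positive limit and the determinant tends to zero from above. So for small $s>0$, the matrix $I+J$ has real eigenvalues $1<\zeta_1<\zeta_2$, and $y_{t+1}=\alpha_1\zeta_1^t+\alpha_2\zeta_2^t$. Since $\alpha_1+\alpha_2=1-s\ne0$, we get $|y_t|\to\infty$.

Each $y_t$ is a rational function of $s$ that equals $1$ at $s=0$. By avoiding countably many values of $s$, we ensure $y_t\ne0$ for all $t$. This proves \eqref{div}. It implies $\inf_k\|\nabla f(\by^k)\|>0$, so the worst-case constant is infinite.

iii) The upper bound is Corollary \ref{cor:E} with $\lambda=3r$. Conversely, let $\CE(\sigma)<\infty$. By ii),
\[
\sigma>\min\big\{L/(12k_0),\ \tfrac12\sqrt{rL/k_0}\big\}.
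\]
If $k_0\le2$, this gives $\sigma>\sqrt{rL}/24\ge r/24$. If $k_0\ge3$, then also $\sigma>r/5$, and the two bounds together give $\sigma>\sqrt{rL/(60k_0)}$. In both cases $\sigma>\frac1{48}(r+\sqrt{rL/k_0})$, and i) finishes the proof. \qed

\begin{remark}
Part iii) remains true if every $f_i$ must be bounded below, as in \cite{ZL}. Only the second example in ii) needs a change. Add $\rho\,{\rm dist}(\cdot,\mathcal B)^2$ to each $f_i$, where $\mathcal B$ is a ball about the origin that contains the iterates of the first $T$ rounds. The losses become coercive, the problem lies in $\cP(3r,3L)$, and neither $\Delta$ nor those iterates change. Since $T$ is arbitrary, the worst-case constant is again infinite.
\end{remark}

\subsection{Proofs of the results in Section \ref{sec:I}}

We need one estimate of the local step for each of the conditions \eqref{condA} and \eqref{condB}.

\begin{lemma}\label{lem:A}
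Let $\tau=2L+\mu<1$ and $\Phi:=\cL+\|A\|^2_{M^{-1}}$. Then $\Phi\ge f(\by)$, and a local step of {\tt ICEADMM} satisfies
\[
\Phi^+\le\Phi-\frac{1-\tau}2\|S\|^2,\qquad\|A^+\|\le(L+\mu)\|S\|,\qquad\|Z^+\|\le L\|S\|+\|A\|.
\]
\end{lemma}

\begin{proof}
Note that $H+M\preceq\tau I$. By \eqref{Lag}, \eqref{major} and Young's inequality,
\[
\Phi-f(\by)\ge\tfrac12\big(\|Z\|^2-\|Z\|_H^2-\|Z\|_M^2\big)\ge0.
\]
By \eqref{step}, $Z^+=-HS-A$ and $A^+=G(X^+)-G(X)-HS$. The first identity gives the bound on $\|Z^+\|$. The second and \eqref{Hineq} give $\|A^+\|_{M^{-1}}\le\|S\|_M$, and hence the bound on $\|A^+\|$. Moreover,
\[
\|Z^+\|^2\le\|Z^+\|_H\|S\|_H+\|Z^+\|_M\|A\|_{M^{-1}}\le\|Z^+\|\big(\|S\|_H^2+\|A\|^2_{M^{-1}}\big)^{1/2}.
\]
Substitute $U=U^+-Z^+$ into the first expression in \eqref{Lag}. Then use \eqref{step}, \eqref{Hineq} and the last display to obtain
\begin{align*}
\cL^+-\cL&=D(X^+,X)-\|S\|_H^2-\tfrac12\|S\|^2+\|Z^+\|^2\\
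&\le\tfrac12\|S\|_H^2-\tfrac12\|A^+\|^2_{M^{-1}}-\tfrac12\|S\|^2+\|A\|^2_{M^{-1}}.
\end{align*}
Thus $\Phi^+-\Phi\le\frac12(\|S\|_H^2+\|S\|_M^2-\|S\|^2)\le-\frac{1-\tau}2\|S\|^2$.
\end{proof}

\begin{lemma}\label{lem:B}
Let $r+3\mu\le1$, $W:=U+G(\by)$ and $\cE:=\|Z\|_M^2+\|W\|^2$.
\begin{itemize}
\item[i)] A local step of {\tt ICEADMM} satisfies $\cE^+\le\nu\cE$ and $\|Z^++W^+\|^2\le3\cE$.
\item[ii)] Replacing $\by$ by $\by+\bv$ increases $\sqrt\cE$ by at most $\sqrt{3L}\,\|\bv\|$.
\item[iii)] $\|\nabla f(\by)-PG(X)\|^2\le2\cE$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Relations \eqref{step} can be written as
\begin{equation}\label{osc}
W^+-Z^+=W,\qquad W^++HZ^+=HZ-\big(G(X)-G(\by)\big).
\end{equation}
By \eqref{Hineq}, the last right side has $M^{-1}$-norm at most $\|Z\|_M$. Writing $W^++HZ^+=(W^+-\mu Z^+)+MZ^+$ and expanding, we find
\begin{align*}
\cE&\ge\|W^++HZ^+\|^2_{M^{-1}}+\|W^+-Z^+\|^2\\
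&=\cE^++\|W^+-\mu Z^+\|^2_{M^{-1}}+(1-2\mu)\|Z^+\|^2.
\end{align*}
Since $M\succeq\mu I$, this gives $\cE\ge\|W^+\|^2+(1-\mu)\|Z^+\|^2$. The right side is at least $\frac13\|Z^++W^+\|^2$ by \eqref{CS}. Since $M\preceq(L+\mu)I$, the same display and \eqref{CS} also give
\[
\cE-\cE^+\ge\frac{\|W^+\|^2}{L+2\mu}+(1-3\mu)\|Z^+\|^2\ge\frac{1-3\mu}{L+2\mu}\,\cE^+=\Big(\frac1\nu-1\Big)\cE^+.
\]

ii) The quantity $\sqrt\cE$ is a norm of the pair $(Z,W)$. The pair changes by $(-\bv,Q)$, where $Q=G(\by+\bv)-G(\by)$. We have $\ip Q\bv=\ip{\nabla f(\by+\bv)-\nabla f(\by)}\bv\le r\|\bv\|^2$. So \eqref{sector} gives
\[
\|Q\|^2\le(L-\mu)\ip Q\bv+L\mu\|\bv\|^2\le L(r+\mu)\|\bv\|^2\le L\|\bv\|^2.
\]
Together with $\|\bv\|_M^2\le2L\|\bv\|^2$, this proves the claim.

iii) By \eqref{major}, $E_\mu(\by,X)\le\frac12\|Z\|_M^2$. Hence \eqref{selfbound} with $c=\mu$ yields
\[
\|\nabla f(\by)-PG(X)\|\le(\sqrt{r+\mu}+\sqrt\mu)\|Z\|_M\le\sqrt{2\cE}.\qedhere
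\]
\end{proof}

\subsubsection{Proof of Theorems \ref{thm:I-conv} and \ref{thm:I-rate}}

\emph{Under \eqref{condA}.} Let $\Sigma:=\sum_{k\ge0}\|X^{k+1}-X^k\|^2$. An aggregation does not change $A$. So Lemma \ref{lem:A} and \eqref{agg} show that $\{\Phi^k\}$ is nonincreasing, that $f^*\le f(\by^k)\le\Phi^k\le\Phi^0$, and that
\[
V_\infty+(1-\tau)\Sigma\le2(\Phi^0-f^*).
\]
By Lemma \ref{lem:A}, $\{A^k\}$ and $\{Z^k\}$ are square summable. Hence $\{\cL^k\}$ converges along with $\{\Phi^k\}$, and Lemma \ref{lem:close} applies. By \eqref{PG},
\[
\sqrt{R_t}\le\|\bv_t\|+\|A_t\|+(1+L)\|Z_t\|,
\]
so $\sum_tR_t<\infty$.

For a consistent start, $A^0=Z^0=0$ and $\Phi^0=f(\bx^0)$. The $\ell^2$ norms of $\{A^k\}$ and $\{Z^k\}$ are then at most $(L+\mu)\sqrt\Sigma$ and $\tau\sqrt\Sigma$. As $L+\mu+(1+L)\tau\le2\tau$, the Cauchy--Schwarz inequality gives
\[
\sum_{t\ge0}R_t\le\big(\sqrt{V_\infty}+2\tau\sqrt\Sigma\big)^2\le\Big(1+\frac{4\tau^2}{1-\tau}\Big)2\Delta.
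\]

\emph{Under \eqref{condB}.} Now let $a_t$ and $b_t$ be the values of $\sqrt\cE$ just after the aggregation of round $t$ and at the end of that round. Let $b_0$ be its initial value. Put
\[
\epsilon_0:=\|\bv_0+\nabla f(\by_0)\|,\qquad\epsilon_t:=\sqrt3\,\nu^{(k_0-1)/2}a_t\quad(t\ge1).
\]
By \eqref{agg}, $\bv_t+\nabla f(\by_t)=P(Z_t+W_t)$. Apply the first bound of Lemma \ref{lem:B} i) to the first $k_0-1$ steps of round $t$, and the second bound to the last step. This gives
\begin{equation}\label{err}
\|\bv_t+\nabla f(\by_t)\|\le\epsilon_t\qquad(t\ge0).
\end{equation}
Lemma \ref{lem:B} also gives $b_t\le\nu^{k_0/2}a_t$ for $t\geq1$, and $a_{t+1}\le b_t+\sqrt{3L}\,\|\bv_t\|$ for $t\geq0$. By the triangle inequality in $\ell^2$,
\[
(1-\nu^{k_0/2})\Big(\sum_{t=1}^Ta_t^2\Big)^{1/2}\le b_0+\sqrt{3LV_T}.
\]
In view of \eqref{condB}, it follows that
\begin{equation}\label{gain}
\Big(\sum_{t=0}^T\epsilon_t^2\Big)^{1/2}\le\beta+\frac14\sqrt{V_T},\qquad\beta:=\epsilon_0+\frac{b_0}{4\sqrt{3L}}.
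\end{equation}
Since $f$ is $r$-smooth with $r\le1$, inequality \eqref{err} implies
\begin{equation}\label{desc}
f(\by_{t+1})\le f(\by_t)-\tfrac12\|\bv_t\|^2+\epsilon_t\|\bv_t\|.
\end{equation}
Summing and using \eqref{gain}, we obtain
\[
f^*\le f(\by_T)\le f(\by_0)-\tfrac14V_T+\beta\sqrt{V_T}.
\]
Thus $V_\infty<\infty$, and $\{a_t\}$ and $\{\epsilon_t\}$ are square summable. Throughout round $t$ we have $\cE\le a_t^2$. So $Z^k\to0$ and $W^k\to0$, and then $A^k=W^k+G(X^k)-G(\by^k)\to0$. By \eqref{desc}, the increases of $\{f(\by_t)\}$ are summable, so this sequence converges. Lemma \ref{lem:close} applies.

Finally, \eqref{err} and Lemma \ref{lem:B} iii) give $\sqrt{R_t}\le\|\bv_t\|+2\epsilon_t$ for $t\ge1$, so $\sum_tR_t<\infty$. For a consistent start this bound also holds at $t=0$, and $\beta=0$. Then $f(\by_T)\le f(\bx^0)$, $V_\infty\le4\Delta$, and $\sum_tR_t\le\frac94V_\infty\le9\Delta$. \qed

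\subsubsection{Proof of Corollary \ref{cor:I}}

i) If $L\le\frac16$, then $\tau\le\frac12$, so \eqref{condA} holds with $C\le6$. Otherwise,
\[
\frac{24\ln(k_0+1)}{k_0}\le\frac1L<6.
\]
This forces $k_0\ge10$, because $4\ln(x+1)\ge x$ on $[0,9]$. Since $\mu\le\frac16$ and $\mu\le L$,
\[
\frac1\nu=1+\frac{1-3\mu}{L+2\mu}\ge1+\frac1{6L}\ge2^{1/(6L)}\ge e^{1/(9L)}.
\]
Hence $\nu^{(k_0-1)/2}\le\exp\big(-\frac43\cdot\frac9{10}\ln(k_0+1)\big)\le1/(k_0+1)$. Using $L\le k_0/24$, we conclude that
\[
\frac{12\sqrt L\,\nu^{(k_0-1)/2}}{1-\nu^{k_0/2}}\le\frac{12}{\sqrt{24k_0}}<1,
\]
so \eqref{condB} holds.

ii) Here $r+3\mu\le1$, $1-3\mu\ge\frac{c+1}{2c}$ and $L\le k_0/(c\ln k_0)$. Therefore
\[
\ln\frac1\nu\ge1-\nu\ge\frac{1-3\mu}{L+1}\ge\Big(\frac{c+1}2-o(1)\Big)\frac{\ln k_0}{k_0},
\]
where the $o(1)$ term depends only on $c$ and $k_0$. It follows that $\nu^{k_0/2}\to0$ and $\sqrt L\,\nu^{(k_0-1)/2}\le k_0^{-(c-1)/4+o(1)}\to0$ as $k_0\to\infty$. So \eqref{condB} holds for large $k_0$. \qed

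\subsubsection{Proof of Theorem \ref{thm:I-low}}

We begin with a computation for $m=n=1$, a constant gradient $G\equiv g$, and $H=\theta=\cot^2\omega$ with $0<\omega<\pi/2$. Let $z:=W+{\rm i}\sqrt\theta Z\in\mathbb C$. By \eqref{osc}, a local step gives
\begin{equation}\label{rot}
z^+=\frac z{1+{\rm i}/\sqrt\theta}=e^{-{\rm i}\omega}(\cos\omega)\,z.
\end{equation}
An aggregation keeps $W=U+g$ and sets $Z=-U=g-W$. Taking real parts after $k_0$ local steps, we find
\begin{equation}\label{Wrec}
\begin{gathered}
W_{t+1}=\Lambda W_t+\Gamma g,\\
\Lambda:=-\frac{(\cos\omega)^{k_0}\sin((k_0-1)\omega)}{\sin\omega},\qquad\Gamma:=\cot\omega\,(\cos\omega)^{k_0}\sin(k_0\omega).
\end{gathered}
\end{equation}

i) Use the function \eqref{huber} with $H=\theta\le\frac1{16}$ and $x^0=1/\theta+3T+1$. While the iterates stay in $[1/\theta,\infty)$, the computation above applies with $g=1$. Suppose a round starts with $|W|\le\frac14$, as the first one does. Then $|z|\le\frac14+\frac14\cdot\frac54<1$ after the aggregation. By \eqref{rot}, $|z|\le\sqrt\theta$ after each local step, so $|W|\le\frac14$ and $|Z|\le1$.

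By induction, $|y_{t+1}-y_t|=|Z_t+W_t-1|\le3$, and the iterates stay in $[1/\theta,\infty)$ for $T$ rounds. Thus $f'(y_t)=1$ for $t\le T$, while $\Delta=3T+1+1/(2\theta)$. Letting $T\to\infty$ gives $\CI(1)\ge\frac13$.

ii) \emph{Step 1: there is an angle $\omega$ such that}
\begin{equation}\label{angle}
\theta=\cot^2\omega\le L,\qquad|\Lambda|>1,\qquad\Gamma\ne0.
\end{equation}
Let $\omega_0=\sqrt{c\ln k_0/k_0}$, so that the hypothesis reads $\omega_0^{-2}\le L$. For large $k_0$, choose $\omega\in[\omega_0,\omega_0+\pi/(k_0-1)]$ with $|\sin((k_0-1)\omega)|=1$. Then $\cot^2\omega\le\omega^{-2}\le L$ and $|\sin(k_0\omega)|=\cos\omega\ne0$. Since $\omega=(1+o(1))\omega_0$,
\[
|\Lambda|\ge(\cos\omega)^{k_0}/\omega=k_0^{(1-c)/2+o(1)}>1.
\]
For a fixed $k_0\ge3$, we have $\Lambda\to-(k_0-1)$ as $\omega\downarrow0$, and $\Gamma>0$ for small $\omega$. So \eqref{angle} can be met as soon as $L$ exceeds a number depending on $k_0$. Apply this to the finitely many $k_0$ not covered by the case $c=\frac12$. We obtain an absolute constant $c$ that works for all $k_0\ge3$.

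\emph{Step 2: divergence in one dimension.} Take the loss $\frac s2x^2$ with a small $s>0$, $H=\theta$ and $x^0=1$. One round acts on $(x,U)$ by a matrix $J_s$ whose entries are polynomials in $s$. The matrix $J_0$ fixes $(1,0)$, and it multiplies $U$ by $\Lambda$, by \eqref{Wrec} with $g=0$. Thus, for small $s$, $J_s$ has simple real eigenvalues $\zeta_1$ near $1$ and $\zeta_2$ near $\Lambda$, with $|\zeta_2|>\max\{1,|\zeta_1|\}$. Consequently,
\[
y_{t+1}=x_t+U_t=\alpha_1\zeta_1^t+\alpha_2\zeta_2^t.
\]
Two facts show that $\alpha_2\ne0$ for small $s>0$.

First, the initial state $(1,-s)$ is not an eigenvector. If it were, then $U_1+sx_1=0$. Substitute $x=1+s\tilde x$, $y=1+s\tilde y$ and $U=s\tilde U$. The new variables follow {\tt ICEADMM} with gradient $1+s\tilde x$ from $(\tilde x,\tilde U)=(0,-1)$. By continuity and \eqref{Wrec} with $g=1$, we get $(U_1+sx_1)/s\to\Gamma\ne0$ as $s\to0$.

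Second, $x+U$ does not vanish on the eigenvector for $\zeta_2$. By continuity it suffices to check this at $s=0$. If $x+U=0$ there, then $y=0$ during the next round. By \eqref{rot}, that round multiplies $|U+{\rm i}\sqrt\theta x|$ by $(\cos\omega)^{k_0}<1$, which contradicts $|\Lambda|>1$.

Hence $|y_t|\to\infty$. Each $y_t$ is a polynomial in $s$ that equals $1$ at $s=0$. So we can also choose $s$ such that no $y_t$ vanishes.

\emph{Step 3: the federated problem.} Take $m\ge L/r$ clients, $\bx=(x_0,\ldots,x_m)\in\R^{m+1}$, and
\[
f_i(\bx)=\frac s2x_0^2+\frac\theta2x_i^2,\qquad H_i=\theta I,\qquad\bx^0=(1,0,\ldots,0),
\]
with $s\le\min\{r,\theta\}$ as in Step 2. The least Lipschitz constant of $\nabla f_i$ is $\theta$, and $\nabla^2f={\rm diag}(s,\theta/m,\ldots,\theta/m)$. So $f$ is strongly convex and the problem lies in $\cP(r,L)$. Coordinate $0$ follows the iteration of Step 2, and the other coordinates remain zero. This proves \eqref{div}.

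iii) The upper bound is Corollary \ref{cor:I} i) with $\mu=r$. For the lower bound, let $\CI(\sigma)<\infty$. By ii), $\sigma>cL\ln k_0/k_0$ for an absolute constant $c$. On a convex quadratic with $H_i=\nabla^2f_i$, the updates \eqref{inexact} and \eqref{exact} coincide. So the first example in the proof of Theorem \ref{thm:E-low} ii) shows that also $\sigma>r/5$. Part i) completes the proof. \qed

\end{document}
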